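\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\bf A safeguarded SQP method for worst-case stability search\\ at eigenvalues of any multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential quadratic programming (SQP) with arbitrary subgradients has a convergence theory for upper-$C^1$ objectives. For the worst-case spectral abscissa, that theory requires simple active eigenvalues. This paper removes the requirement by adding one test to the line search.
The objective need only be continuous and touched from above by a $C^2$ function at each point, and the constraints may be upper-$C^1$. With bounded, uniformly positive definite Hessian approximations, every accumulation point is stationary for the penalty function, in terms of limiting supergradients. Under the usual bound on the subproblem multipliers it is a Karush--Kuhn--Tucker (KKT) point, with no constraint qualification. For semialgebraic data, a sequence that has an accumulation point converges, with finite length.
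Given a feasible start and a compact level set, a penalty update replaces the multiplier bound by a qualification condition. For semialgebraic data, this condition holds at all but finitely many constraint levels. A $2\times2$ example shows that SQP without the added test can converge to a non-KKT point.
\end{abstract}

\section{Introduction}

Robust controllers are often tuned by alternating between a synthesis on finitely many plants and a search for the most unfavorable value of the uncertain parameters \cite{ADN}. Let these parameters range over $\mathcal D=\{\delta\in\R^n: c_i(\delta)\le0,\ 1\le i\le m\}$, where the constraints include the bounds $|\delta_l|\le1$. The searches for worst-case performance and stability are
\begin{equation}\label{eq:wc}
\max_{\delta\in\mathcal D}\ \|T_{zw}(s,\delta)\|_\infty
\qquad\text{and}\qquad
\max_{\delta\in\mathcal D}\ \alpha(A(\delta)),
\end{equation}
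where $T_{zw}$ is a closed-loop transfer function, $A$ is the closed-loop state matrix and $\alpha$ is the spectral abscissa.

Kassarian, Sanfedino, Alazard and Marrazza \cite{KSAM} treat these problems with Han's SQP method \cite{Han}, supplied with one arbitrary subgradient per iteration. Their main result \cite[Proposition 3]{KSAM} assumes an upper-$C^1$ objective, $C^1$ constraints, bounded and uniformly positive definite Hessian approximations, and solvable subproblems whose multipliers do not exceed the penalty parameter. It states that an accumulation point is a KKT point if the constraints linearized there are strictly feasible. This covers the first problem in \eqref{eq:wc}. It covers the second when the active eigenvalues are simple, a limitation that its authors point out. Simplicity is needed at the unknown limit, and near a multiple eigenvalue $\alpha$ is in general not even Lipschitz.

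Related methods also rely on Lipschitz continuity and on an upper model that is valid uniformly near the limit. Upper-$C^1$ objectives are handled by bundle and Frank--Wolfe methods in \cite{ADN,Oliveira}, and upper-$C^2$ objectives by SQP and projected subgradient methods in \cite{WP1,WP2,KKL}. Convergence of the whole SQP sequence was obtained from the Kurdyka--\L ojasiewicz (KL) inequality by Bolte and Pauwels \cite{BP}, for data with Lipschitz gradients. The closest nonsmooth results are those of Wang and Petra \cite{WP2} and of Mordukhovich, Song, Zeng and Zhang \cite{MSZZ}. In the latter, the objective and each constraint are a $C^{1,1}$ function minus a Lipschitz prox-regular function. Gradient sampling uses many gradients per iteration; it has been analyzed for Lipschitz constrained problems \cite{CO} and directionally Lipschitz unconstrained ones \cite{BL}. Randomization can strengthen the notion of stationarity that is reached \cite{FY,GH}, a separate question that is not pursued here.

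The aim of this paper is a convergence theorem that applies to the stability search with no assumption on the Jordan structure. Its starting point is classical: the mean of a cluster of eigenvalues depends smoothly on the matrix \cite{Kato}. Consequently, $-\alpha(A(\cdot))$ is touched from above by a smooth function at every point. These majorants have no uniformity, and their gradients can be unbounded near a given point. We show that the single majorant at the limit is nevertheless sufficient, provided that the line search also tests the linearization of the objective, separately from the merit function.

All our convergence results keep the bounds of \cite{KSAM} on the Hessian approximations, and allow upper-$C^1$ constraints. Proposition~\ref{prop:main} shows that, for a class of continuous objectives containing both the upper-$C^1$ functions and $-\alpha(A(\cdot))$, every accumulation point is stationary for the merit function. Under the multiplier bound of \cite{KSAM} it is a KKT point, without strict feasibility. The theorem of \cite{KSAM} is included as a special case. Proposition~\ref{prop:whole} gives convergence of the whole sequence when the data are semialgebraic (or definable) and an accumulation point exists. It needs no Lipschitz continuity of the objective or of any gradient. Proposition~\ref{prop:penalty} removes the multiplier bound, given a feasible start, a compact level set and a qualification condition that is generic for definable data. Section~\ref{sec:wc} applies these results to \eqref{eq:wc}. Section~\ref{sec:ex} shows that both Han's line search and Armijo backtracking can fail on the spectral abscissa, even when the eigenvalues are simple at every iterate.

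\section*{Notations}

The norm $\|\cdot\|$ is Euclidean and $t_+=\max(t,0)$. An eigenvalue of $A$ is \emph{active} if its real part is the largest one, $\alpha(A)$. For a locally Lipschitz function, $\partial$ is the Clarke subdifferential. For a continuous $f$, we use the upper versions of the subdifferentials of \cite{RW}:
\begin{itemize}
\item $g\in\hat\partial^+f(x)$ (\emph{supergradient}) if $f(y)\le f(x)+g^T(y-x)+o(\|y-x\|)$;
\item $g\in\partial^+f(x)$ (\emph{limiting supergradient}) if $g_l\to g$ for some $y_l\to x$ and $g_l\in\hat\partial^+f(y_l)$;
\item $w\in\partial^{+}_\infty f(x)$ (\emph{horizon supergradient}) if $t_lg_l\to w$ for some $y_l\to x$, $g_l\in\hat\partial^+f(y_l)$ and $t_l\downarrow0$.
\end{itemize}
If $f$ is Lipschitz near $x$, then $\partial^+f(x)\subset\partial f(x)$ and $\partial^+_\infty f(x)=\{0\}$. \emph{Definable} means definable in a fixed o-minimal structure on the real field \cite{vdDM}. Semialgebraic sets and functions are definable, and they suffice for the applications.

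\section{Constrained optimization of capped functions}\label{sec:optim}

\subsection{Properties of capped functions}

Let $\Omega\subset\R^n$ be open and let $f:\Omega\to\R$ be continuous. We consider
\begin{equation}\label{eq:P}
\underset{x\in\Omega}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)\le0,\ \ 1\le i\le m .
\end{equation}

\begin{defn}[Upper-$C^1$, capped and admissible functions]\label{def:cap}
A function $\phi$ is \emph{upper-$C^1$} at $x$ \cite{Spingarn} if, near $x$, $\phi=\min_{s\in S}F(\cdot,s)$ with $S$ compact and with $F$ and $\nabla_xF$ jointly continuous. The function $f$ is \emph{capped} at $x$ if there is $v\in\R^n$ such that
\begin{equation}\label{eq:cap}
f(y)\le f(x)+v^T(y-x)+o\!\left(\frac{\|y-x\|}{\bigl|\ln\|y-x\|\bigr|}\right)\quad\text{as }y\to x .
\end{equation}
It is \emph{admissible} if it is continuous and, at each point of $\Omega$, either upper-$C^1$ or capped.
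\end{defn}

If $\phi$ is upper-$C^1$ at $\bar x$, then near $\bar x$ it is Lipschitz, and $\hat\partial^+\phi=\partial^+\phi=\partial\phi$ is the convex hull of the gradients of the active functions $F(\cdot,s)$ \cite[Theorem 10.31]{RW}. Moreover, for every $\eta>0$ there is $\rho>0$ such that
\begin{equation}\label{eq:unif}
\phi(x+d)\le\phi(x)+g^Td+\eta\|d\|\qquad\text{for }\|x-\bar x\|\le\rho,\ \|d\|\le\rho,\ g\in\partial\phi(x).
\end{equation}
For an active gradient this follows from the uniform continuity of $\nabla_xF$, and it passes to convex combinations.

In contrast, \eqref{eq:cap} is a condition at one point. It implies $v\in\hat\partial^+f(x)$, so an admissible function has a supergradient everywhere. It implies neither \eqref{eq:unif} nor Lipschitz continuity.

\begin{lem}[Two classes of capped functions]\label{lem:cap}
A continuous $f$ is capped at $x$ in each of the following cases.

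\noindent a) There is a $C^2$ function $F$ with $F\ge f$ near $x$ and $F(x)=f(x)$.

\noindent b) $f$ is semialgebraic and $\hat\partial^+f(x)\ne\emptyset$.
\end{lem}

\begin{proof}
a) Take $v=\nabla F(x)$ and use Taylor's formula.

\noindent b) Take $v\in\hat\partial^+f(x)$. The function $t\mapsto\max_{\|d\|\le t}\,(f(x+d)-f(x)-v^Td)$ is semialgebraic, nonnegative and $o(t)$. It therefore vanishes near $0$ or is asymptotic to $Ct^\gamma$ with $\gamma>1$.
\end{proof}

Throughout Section~\ref{sec:optim}, the $c_i$ are upper-$C^1$ on $\Omega$. Let $\mathcal J(x)$ be the set of $m\times n$ matrices whose $i$-th row belongs to $\partial c_i(x)$. The map $\mathcal J$ is locally bounded and has a closed graph. For $C^1$ constraints it is the Jacobian. Given $r>0$, set
\[
U=[0,r]^m,\qquad h(z)=r\sum_{i=1}^m(z_i)_+=\max_{u\in U}u^Tz,\qquad \theta_r(x)=f(x)+h(c(x)).
\]
The relation $u\in\partial h(z)$ means that $u$ attains this maximum: $u\in U$, $u_i=0$ if $z_i<0$, and $u_i=r$ if $z_i>0$.

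\begin{defn}[Stationarity]
Consider the equation
\begin{equation}\label{eq:kkt}
g+J^Tu=0,\qquad g\in\partial^+f(x),\quad J\in\mathcal J(x).
\end{equation}
A point $x$ is \emph{$r$-stationary} if \eqref{eq:kkt} has a solution with $u\in\partial h(c(x))$. It is a \emph{KKT point} if $c(x)\le0$ and \eqref{eq:kkt} has a solution with $u\ge0$ and $u_ic_i(x)=0$ for all $i$.
\end{defn}

A feasible $r$-stationary point is a KKT point. For upper-$C^1$ objectives and $C^1$ constraints, the KKT points are exactly those of \cite{KSAM}. No convex hull is taken in $\partial^+f$, so for Lipschitz objectives the condition is at least as strong as its Clarke counterpart.

\subsection{SQP algorithm for capped functions}

At an iterate $x_k$, take any $g_k\in\hat\partial^+f(x_k)$, any $J_k\in\mathcal J(x_k)$ and a symmetric positive definite $H_k$. The direction $p_k$ is the unique solution of the elastic quadratic problem \cite{Fletcher}
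\begin{equation}\label{eq:qp}
\underset{p\in\R^n}{\text{minimize}}\quad g_k^Tp+\tfrac12p^TH_kp+h\bigl(c(x_k)+J_kp\bigr).
\end{equation}
With $z_k=c(x_k)+J_kp_k$, it is characterized by the existence of $u_k$ such that
\begin{equation}\label{eq:opt}
g_k+J_k^Tu_k+H_kp_k=0,\qquad u_k\in\partial h(z_k).
\end{equation}
Define
\[
q_k=p_k^TH_kp_k,\qquad \pi_k=h(c(x_k))-h(z_k)-g_k^Tp_k,\qquad e_k=h(c(x_k))-u_k^Tc(x_k).
\]
Multiplying \eqref{eq:opt} by $p_k$ and using $h(z_k)=u_k^Tz_k$ and $u_k\in U$, we get
\begin{equation}\label{eq:pi}
\pi_k=q_k+e_k,\qquad e_k\ge0 .
\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1}\quad Safeguarded SQP
\smallskip\hrule\smallskip

\noindent\textbf{Initialization}: $x_0\in\Omega$, $r>0$, an integer $j_*\ge0$, and $\sigma,\kappa>0$ with $\sigma+2\kappa<1$. Put $\kappa_j=\kappa+\kappa/(j+1)$.

\noindent\textbf{Step 1}: Choose $g_k,J_k,H_k$ and solve \eqref{eq:qp}. If $p_k=0$, stop.

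\noindent\textbf{Step 2}: Let $j_k$ be the smallest integer $j\ge0$ for which $\lambda=2^{-j}$ satisfies $x_k+\lambda p_k\in\Omega$,
\begin{equation}\tag{A}\label{eq:A}
\theta_r(x_k+\lambda p_k)\le\theta_r(x_k)-\sigma\lambda\pi_k,
\end{equation}
and, if $j\ge j_*$, also
\begin{equation}\tag{B}\label{eq:B}
f(x_k+\lambda p_k)\le f(x_k)+\lambda g_k^Tp_k+\kappa_j\lambda q_k .
\end{equation}

\noindent\textbf{Step 3}: Set $\lambda_k=2^{-j_k}$ and $x_{k+1}=x_k+\lambda_kp_k$. Return to Step 1.
\smallskip\hrule\medskip

Test \eqref{eq:A} is the Armijo rule, and \eqref{eq:B} is the safeguard. Tests on a linearization error, with a constant tolerance, are used in forward-backward splitting \cite{Salzo} and, for the whole merit function, in \cite{MSZZ}.

The two assumptions of \cite[Proposition 3]{KSAM} on the iterations read as follows.
\begin{itemize}
\item[(H)] There are $a,b>0$ such that $aI\preceq H_k\preceq bI$ for all $k$.
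\item[(M)] For each $k$, the problem of minimizing $g_k^Tp+\frac12p^TH_kp$ subject to $c(x_k)+J_kp\le0$ has a KKT pair $(p,u)$ with $\|u\|_\infty\le r$.
\end{itemize}
Such a pair satisfies \eqref{eq:opt}. Hence, under (M), $p_k$ is the direction used in \cite{Han,KSAM} and $z_k\le0$. Those papers choose the step by \emph{Han's rule}: $\lambda_k\in[0,\lambda_{\max}]$ and
\begin{equation}\label{eq:han}
\theta_r(x_k+\lambda_kp_k)\le\min_{0\le\lambda\le\lambda_{\max}}\theta_r(x_k+\lambda p_k)+\epsilon_k,
\qquad \epsilon_k\ge0,\quad\sum_k\epsilon_k<\infty .
\end{equation}

\begin{lem}[Short steps]\label{lem:short}
Assume (H), and let $\bar x\in\Omega$ and $\varepsilon>0$. There is $\rho>0$ with the following property. If $\|x_k-\bar x\|\le\rho$, $\|p_k\|\ge\varepsilon$, and $\lambda=2^{-j}$ satisfies $\lambda\|p_k\|\le\rho$, then $x_k+\lambda p_k\in\Omega$ and \eqref{eq:B} implies \eqref{eq:A}. In particular, Step 2 always terminates.
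\end{lem}

\begin{proof}
Choose $\eta>0$ with $rm\eta\le(1-\sigma-2\kappa)a\varepsilon$. Take $\rho$ so that the closed ball of radius $2\rho$ about $\bar x$ lies in $\Omega$ and \eqref{eq:unif} holds for every $c_i$. The function $h$ is convex, and it is nondecreasing and $r$-Lipschitz in each coordinate. Therefore
\[
h(c(x_k+\lambda p_k))\le(1-\lambda)h(c(x_k))+\lambda h(z_k)+rm\eta\lambda\|p_k\| .
\]
Add \eqref{eq:B}, and use $\kappa_j\le2\kappa$ and $a\varepsilon\|p_k\|\le q_k\le\pi_k$:
\[
\theta_r(x_k+\lambda p_k)-\theta_r(x_k)\le-\lambda\pi_k+(1-\sigma)\lambda q_k\le-\sigma\lambda\pi_k .
\]
For termination, take $\bar x=x_k$ and $\varepsilon=\|p_k\|$. Since $g_k$ is a supergradient and $\kappa_j\ge\kappa$, test \eqref{eq:B} holds for all large $j$.
\end{proof}

\begin{prop}[Convergence of SQP for admissible functions]\label{prop:main}
Let $f$ be admissible, let the $c_i$ be upper-$C^1$, and assume (H). If Algorithm~1 stops, its last iterate is $r$-stationary, and it is a KKT point under (M). Otherwise, let $\bar x\in\Omega$ be any accumulation point of $(x_k)$.

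\noindent a) \emph{Stationarity.} Along some subsequence, $x_k\to\bar x$, $p_k\to0$ and $g_k+J_k^Tu_k\to0$. The point $\bar x$ is $r$-stationary, hence a KKT point if it is feasible.

\noindent b) \emph{Feasibility.} Under (M), $\bar x$ is a KKT point.

\noindent c) \emph{Han's rule.} If $\Omega=\R^n$ and $f$ is upper-$C^1$ at $\bar x$, then a) and b) also hold when the steps are chosen by \eqref{eq:han}.
\end{prop}

\begin{proof}
If $p_k=0$, then $z_k=c(x_k)$ and the first assertion follows from \eqref{eq:opt}. For an infinite run, it suffices to find a subsequence with $x_k\to\bar x$ and $p_k\to0$. Indeed, along a further subsequence $J_k\to J\in\mathcal J(\bar x)$, $u_k\to u$ and $z_k\to c(\bar x)$. By \eqref{eq:opt}, $g_k\to-J^Tu$, so that $-J^Tu\in\partial^+f(\bar x)$, and $u\in\partial h(c(\bar x))$. Under (M), $z_k\le0$ gives $c(\bar x)\le0$.

Write $\theta_k=\theta_r(x_k)$ and $\bar\theta=\theta_r(\bar x)$. In Algorithm~1, $\theta_k$ is strictly decreasing. Under \eqref{eq:han}, $\theta_k+\sum_{l\ge k}\epsilon_l$ is nonincreasing. In both cases $\theta_k\to\bar\theta$.

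Suppose first that $f$ is upper-$C^1$ at $\bar x$, and that $x_k\to\bar x$ and $\|p_k\|\ge\varepsilon>0$ along a subsequence. On it $g_k$ is bounded, and so is $p_k$ by \eqref{eq:opt}. Apply \eqref{eq:unif} to $f$ with $\eta=\kappa a\varepsilon$, and then Lemma~\ref{lem:short}. For any sufficiently large fixed $j$, both tests hold at all late indices of the subsequence. With either step rule, these indices satisfy $\theta_{k+1}\le\theta_k-\sigma2^{-j}a\varepsilon^2+o(1)$. This contradicts $\theta_k\to\bar\theta$, and settles the upper-$C^1$ case, including c).

Now let $f$ be capped at $\bar x$, with vector $v$, and suppose that the required subsequence does not exist. Then there is $\varepsilon>0$ such that, for all large $k$,
\begin{equation}\label{eq:contra}
\|x_k-\bar x\|\le\varepsilon\quad\Longrightarrow\quad\|p_k\|\ge\varepsilon .
\end{equation}

\smallskip\noindent
1) \emph{The sequence converges and its step sizes vanish.}
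For large $k$ with $\|x_k-\bar x\|\le\varepsilon$, \eqref{eq:A} and \eqref{eq:contra} give
\[
\theta_k-\theta_{k+1}\ge\sigma\lambda_kq_k\ge\sigma a\varepsilon\|x_{k+1}-x_k\| .
\]
Choose a large $k_1$ with $\|x_{k_1}-\bar x\|+(\theta_{k_1}-\bar\theta)/(\sigma a\varepsilon)\le\varepsilon$. By induction, all later iterates lie within $\varepsilon$ of $\bar x$, and $\sum_k\|x_{k+1}-x_k\|<\infty$. Thus $x_k\to\bar x$. Since $\|p_k\|\ge\varepsilon$ for $k\ge k_1$, we obtain $\lambda_k\to0$, that is, $j_k\to\infty$. In particular, all late accepted steps satisfy \eqref{eq:B}, and $\kappa_{j_k}\to\kappa$.

\smallskip\noindent
2) \emph{Comparison of $g_k$ with $v$.}
Set $w_k=(v-g_k)^Tp_k/q_k$. We claim that
\begin{equation}\label{eq:w}
\liminf_{k\to\infty}w_k\le\kappa .
\end{equation}
If not, there is $\tau>0$ with $w_k-\kappa_{j_k}\ge\tau$ for all large $k$. Let $G(x)=f(x)-f(\bar x)-v^T(x-\bar x)$. Test \eqref{eq:B} yields
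\[
G(x_k)-G(x_{k+1})\ge\lambda_kq_k(w_k-\kappa_{j_k})\ge\tau a\varepsilon\|x_{k+1}-x_k\| .
\]
Sum from $k$ to infinity. As $G$ is continuous and $G(\bar x)=0$, we get $G(x_k)\ge\tau a\varepsilon\|x_k-\bar x\|$. Also $x_k\ne\bar x$, because $\theta_k>\bar\theta$. This contradicts \eqref{eq:cap} and proves \eqref{eq:w}.

\smallskip\noindent
3) \emph{A bounded subsequence of directions.}
Take an infinite index set $K$ with $\limsup_{k\in K}w_k\le\kappa$. By \eqref{eq:opt},
\[
w_k=1+\frac{(v+J_k^Tu_k)^Tp_k}{q_k}\ge1-\frac{\|v+J_k^Tu_k\|}{a\|p_k\|} .
\]
The vectors $J_k^Tu_k$ are bounded and $\kappa<1$. Hence $(p_k)_{k\in K}$ is bounded, and so is $(g_k)_{k\in K}$ by \eqref{eq:opt}. After shrinking $K$, we have $(p_k,g_k,q_k)\to(\bar p,\bar g,\bar q)$ along $K$, with
\[
\bar p\ne0,\qquad\bar q>0,\qquad v^T\bar p\le\bar g^T\bar p+\kappa\bar q .
\]

\smallskip\noindent
4) \emph{A fixed step size is acceptable.}
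By \eqref{eq:cap}, as $j\to\infty$,
\[
f(\bar x+2^{-j}\bar p)\le f(\bar x)+2^{-j}\bigl(\bar g^T\bar p+\kappa\bar q+o(1/j)\bigr).
\]
Since $\kappa_j-\kappa=\kappa/(j+1)$, all large $j$ satisfy
\[
f(\bar x+2^{-j}\bar p)<f(\bar x)+2^{-j}\bigl(\bar g^T\bar p+\kappa_j\bar q\bigr).
\]
Fix such a $j$ with $2^{-j}\sup_{k\in K}\|p_k\|\le\rho$, where $\rho$ is given by Lemma~\ref{lem:short}. By continuity of $f$, test \eqref{eq:B} holds with this $j$ for all large $k\in K$. By Lemma~\ref{lem:short}, so does \eqref{eq:A}. Hence $j_k\le j$ for infinitely many $k$, which contradicts 1).
\end{proof}

\begin{rem}
Part c) contains \cite[Proposition 3]{KSAM} and removes its hypothesis that $c(\bar x)+\nabla c(\bar x)^Tp<0$ for some $p$. That hypothesis always fails when an equality is written as two inequalities. In the capped case, the algorithm never uses the vector $v$, and $(g_k)$ may be unbounded.
\end{rem}

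\subsection{Convergence of the whole sequence}

We use the following KL inequality \cite[Theorem 14]{BDLS}.

\begin{lem}[Nonsmooth KL inequality \cite{BDLS}]\label{lem:kl}
Let $\Phi$, with values in $\R\cup\{+\infty\}$, be lower semicontinuous and definable, with bounded domain. There are $\eta>0$ and a continuous, increasing, definable $\psi:[0,\eta)\to[0,\infty)$, of class $C^1$ on $(0,\eta)$ and with $\psi(0)=0$, such that
\[
\psi'(|\Phi(y)|)\,\|\xi\|\ge1
\]
whenever $0<|\Phi(y)|<\eta$ and $\xi$ is a Fr\'echet subgradient of $\Phi$ at $y$.
\end{lem}

We may take $\psi$ concave after reducing $\eta$. Indeed, the definable function $\psi'$ is monotone near $0$. If it is nondecreasing, it is bounded there and $\psi$ can be replaced by a linear function.

The next proof ends with the length argument of \cite{AMA}. The difficulty is that $p_k$ need not control any subgradient of $\theta_r$ at $x_k$, and that the step sizes have no positive lower bound. We therefore apply Lemma~\ref{lem:kl} to the negative of the Lagrangian, and use \eqref{eq:pi} to absorb the gap between the Lagrangian and $\theta_r$.

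\begin{prop}[Finite length]\label{prop:whole}
Under the assumptions of Proposition~\ref{prop:main}, let $f$ and $c$ be definable. If an infinite run of Algorithm~1 has an accumulation point $\bar x\in\Omega$, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to\bar x$.
\end{prop}

\begin{proof}
Subtract a constant from $f$ so that $\theta_r(\bar x)=0$. Then $\theta_k=\theta_r(x_k)$ decreases strictly to $0$. Let $\mathcal B\subset\Omega$ be a closed ball of radius $\rho$ about $\bar x$. Define $\Phi(x,u)=-f(x)-u^Tc(x)$ on $\mathcal B\times U$, and $\Phi=+\infty$ elsewhere. Take $\eta$ and a concave $\psi$ from Lemma~\ref{lem:kl}.

Consider an index $k$ with $\|x_k-\bar x\|<\rho$ and $\theta_k<\eta$. The vector $g_k$ and the rows of $J_k$ are supergradients, and $u_k\ge0$. Hence, as $(x,u)\to(x_k,u_k)$ in $\mathcal B\times U$,
\[
\Phi(x,u)-\Phi(x_k,u_k)\ge-(g_k+J_k^Tu_k)^T(x-x_k)-c(x_k)^T(u-u_k)-o(\|x-x_k\|+\|u-u_k\|).
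\]
For $u\in U$ we have $z_k^T(u-u_k)\le0$, so $-c(x_k)^T(u-u_k)\ge(J_kp_k)^T(u-u_k)$. Together with \eqref{eq:opt}, this shows that $(H_kp_k,J_kp_k)$ is a Fr\'echet subgradient of $\Phi$ at $(x_k,u_k)$. By (H), \eqref{eq:pi} and the boundedness of $\mathcal J$ on $\mathcal B$, its norm is at most $C\sqrt{\pi_k}$, with $C$ independent of $k$. Moreover, $-\Phi(x_k,u_k)=\theta_k-e_k$.

If $e_k\ge\theta_k/2$, then $\pi_k\ge\theta_k/2$ by \eqref{eq:pi}. Otherwise $\theta_k/2<|\Phi(x_k,u_k)|\le\theta_k$, and Lemma~\ref{lem:kl} gives $C\psi'(\theta_k/2)\sqrt{\pi_k}\ge1$. In both cases
\[
\varphi'(\theta_k)\sqrt{\pi_k}\ge1,\qquad\text{where }\varphi(t)=2\sqrt{2t}+2C\psi(t/2).
\]
The concavity of $\varphi$ and \eqref{eq:A} now yield
\begin{equation}\label{eq:length}
\varphi(\theta_k)-\varphi(\theta_{k+1})\ge\varphi'(\theta_k)\,\sigma\lambda_k\pi_k\ge\sigma\lambda_k\sqrt{\pi_k}\ge\sigma\sqrt a\,\|x_{k+1}-x_k\| .
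\end{equation}
Choose $k_1$ with $\theta_{k_1}<\eta$ and $\|x_{k_1}-\bar x\|+\varphi(\theta_{k_1})/(\sigma\sqrt a)<\rho$. By induction, $\|x_k-\bar x\|<\rho$ and \eqref{eq:length} hold for all $k\ge k_1$. Summing \eqref{eq:length} gives finite length, so the sequence converges to its accumulation point.
\end{proof}

\subsection{Removing the bound on the multipliers}

Assumption (M) concerns the run rather than the problem, and it is restrictive when $g_k$ can be unbounded. It can be replaced by a condition on the data.
\begin{itemize}
\item[(Q)] If $x\in\Omega$ is feasible, $J\in\mathcal J(x)$, $u\ge0$, $u_ic_i(x)=0$ for all $i$, and $-J^Tu\in\partial^+_\infty f(x)$, then $u=0$.
\end{itemize}
This is the upper version of the usual qualification condition of variational analysis \cite{RW}. It imposes nothing at points with no active constraint. Where $f$ is Lipschitz and $c$ is $C^1$, it is the Mangasarian--Fromovitz condition.

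Let $x_0$ be feasible, and insert the following rule in Step 1, before the stopping test. It combines a penalty update in the spirit of \cite{Auslender} with the return to a feasible point used in \cite{LZ}.
\begin{itemize}
\item[(P)] If $\|p_k\|\le1/r$ and some component of $z_k$ is positive, double $r$. Then set $x_{k+1}=x_k$ if $\theta_r(x_k)\le f(x_0)$ for the new $r$, and $x_{k+1}=x_0$ otherwise, and begin the next iteration.
\end{itemize}

\begin{prop}[Convergence with a penalty update]\label{prop:penalty}
Let $f$ be admissible and let the $c_i$ be upper-$C^1$.

\noindent a) \emph{Convergence.} Assume (H) and (Q). Let $x_0$ be feasible, and let $\mathcal L=\{x\in\Omega:\theta_{r_0}(x)\le f(x_0)\}$ be compact for the initial penalty parameter $r_0$. Then rule (P) acts finitely many times. The algorithm either stops at a KKT point or generates a sequence in $\mathcal L$ all of whose accumulation points are KKT points. If $f$ and $c$ are definable, this sequence converges, with finite length.

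\noindent b) \emph{Genericity.} If $f$ and $c$ are definable, then (Q) holds for the constraints $c_i-t\le0$, $1\le i\le m$, for all but finitely many $t\in\R$.
\end{prop}

\begin{proof}
a) Let $r_k$ be the parameter used in the $k$-th quadratic problem. By induction, $\theta_{r_k}(x_k)\le f(x_0)$. Hence $x_k\in\mathcal L$ and
\[
\sum_ic_i(x_k)_+\le\bigl(f(x_0)-\min\nolimits_{\mathcal L}f\bigr)/r_k .
\]
Suppose that (P) acts infinitely often. Along a subsequence of these iterations, $r_k\to\infty$, $p_k\to0$, $x_k$ tends to a feasible point $y\in\mathcal L$, $J_k\to J\in\mathcal J(y)$ and $u_k/r_k\to u\ge0$. Each of these $z_k$ has a positive component, so $\|u\|_\infty=1$. Since $z_k\to c(y)$, we have $u_i=0$ whenever $c_i(y)<0$. Dividing \eqref{eq:opt} by $r_k$ gives $g_k/r_k\to-J^Tu$. Thus $-J^Tu\in\partial^+_\infty f(y)$, contrary to (Q).

After the last update, the iterates form a run of Algorithm~1 in which $\|p_k\|\le1/r$ implies $z_k\le0$. A last iterate is therefore feasible. So is each accumulation point, by passing to the limit along the subsequence of Proposition~\ref{prop:main}.a). Propositions~\ref{prop:main} and~\ref{prop:whole} give the conclusions.

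\noindent b) See the Appendix.
\end{proof}

\section{Worst-case search in constrained space}\label{sec:wc}

\subsection{Worst-case search}

Let the uncertain closed loop be a linear fractional transformation with block $\Delta=\operatorname{diag}(\delta_lI_{n_l})$. Its state matrix
\[
A(\delta)=A_1+B_1\Delta(I-D_{11}\Delta)^{-1}C_1
\]
is rational on the open set where $\det(I-D_{11}\Delta)\ne0$. The next statement is classical perturbation theory \cite[Chapter II]{Kato}, expressed in the terms of Definition~\ref{def:cap}. A description of all regular subgradients of $\alpha$ is given in \cite{BO}.

\begin{prop}[Regularity of the spectral abscissa]\label{prop:abscissa}
Let $A$ be a $C^2$ matrix function on an open set. Then $f=-\alpha(A(\cdot))$ is continuous and capped at every point. If $\mu$ is any active eigenvalue of $A(\delta)$, with algebraic multiplicity $d$ and spectral projector $P$, then the vector with components
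\begin{equation}\label{eq:grad}
-\frac1d\operatorname{Re}\Tr\Bigl(P\,\frac{\partial A}{\partial\delta_l}(\delta)\Bigr),\qquad1\le l\le n,
\end{equation}
belongs to $\hat\partial^+f(\delta)$.
\end{prop}

\begin{proof}
Continuity follows from that of the spectrum. Let $\Gamma$ be a small circle separating $\mu$ from the other eigenvalues of $A(\delta)$. For $y$ near $\delta$, the projector
\[
P(y)=\frac1{2\pi\mathrm i}\oint_\Gamma(\zeta I-A(y))^{-1}\,d\zeta
\]
is $C^2$ in $y$, has rank $d$ and commutes with $A(y)$. The number $\Tr(A(y)P(y))$ is the sum of the $d$ eigenvalues inside $\Gamma$. Since a mean does not exceed a maximum, the $C^2$ function $F(y)=-\frac1d\operatorname{Re}\Tr(A(y)P(y))$ satisfies $F\ge f$, with equality at $\delta$. By Lemma~\ref{lem:cap}.a), $f$ is capped at $\delta$ with $v=\nabla F(\delta)$.

Let a prime denote a partial derivative. From $P^2=P$ we get $P'=P'P+PP'$ and $PP'P=0$. Hence $\Tr(AP')=2\Tr(APP'P)=0$, and $\nabla F(\delta)$ is given by \eqref{eq:grad}.
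\end{proof}

For the stability search, let $f=-\alpha(A(\cdot))$ and let $W$ be the set where $\det(I-D_{11}\Delta)\neq0$. For the performance search, let $f=-\|T_{zw}(s,\cdot)\|_\infty$ and let $W$ be the subset where, in addition, $A(\delta)$ is Hurwitz.

\begin{prop}[Worst-case search at any multiplicity]\label{prop:wc}
Let $(f,W)$ be either of these pairs. Let the $c_i:\R^n\to\R$ be semialgebraic and upper-$C^1$, and let them include the functions $\pm\delta_l-1$. Assume (H).

\noindent a) \emph{Fixed penalty.} Take $\Omega=W$. Every infinite run of Algorithm~1 with an accumulation point in $W$ converges, with finite length, to an $r$-stationary point. Under (M), this point is a KKT point.

\noindent b) \emph{Updated penalty.} There is a finite set $T\subset\R$, depending only on $f$ and $c$, with the following property. Let $t\notin T$, put $V_t=\sum_i(c_i-t)_+$, and suppose that $\mathcal D_t=\{V_t=0\}$ is nonempty and contained in $W$. Choose $\nu>0$ such that $\mathcal C=\{V_t\le\nu\}\subset W$, and take
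\[
\Omega=\{V_t<\nu\},\qquad x_0\in\mathcal D_t,\qquad r_0>\bigl(f(x_0)-\min\nolimits_{\mathcal C}f\bigr)/\nu .
\]
Then Algorithm~1 with rule (P), applied to the constraints $c_i-t\le0$, either stops at a KKT point or converges to one with finite length.
\end{prop}

\begin{proof}
The set $W$ is open, and $W$ and $f$ are semialgebraic by the Tarski--Seidenberg theorem. The function $f$ is admissible: it is capped by Proposition~\ref{prop:abscissa} in the first case, and upper-$C^1$ by \cite[Proposition 2]{ADN} in the second. Part a) follows from Propositions~\ref{prop:main} and~\ref{prop:whole}.

For b), let $T$ be the set of levels at which (Q) fails on $W$. It is finite by Proposition~\ref{prop:penalty}.b). Because of the bounds, the sets $\{V_t\le\nu\}$ are compact. They decrease to $\mathcal D_t$ as $\nu\downarrow0$, so a suitable $\nu$ exists. On the compact set $\{x\in\mathcal C:f(x)+r_0V_t(x)\le f(x_0)\}$, the choice of $r_0$ forces $V_t<\nu$. This set is therefore the level set $\mathcal L$ of Proposition~\ref{prop:penalty}.a), which applies.
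\end{proof}

The original set $\mathcal D=\mathcal D_0$ is covered by b) whenever it is nonempty, lies in $W$ and satisfies (Q). If only (Q) fails, every sufficiently small relaxation $t>0$ is covered.

\subsection{Practical aspects}

Test \eqref{eq:B} uses only quantities already computed for \eqref{eq:A}, although it may cause further backtracking. It is inactive during the first $j_*$ trials. As long as one of those trials succeeds, Algorithm~1 is the usual elastic SQP method with Armijo backtracking.

At a simple eigenvalue, \eqref{eq:grad} is the familiar formula in terms of left and right eigenvectors. A run whose iterates all have simple eigenvalues therefore needs no cluster detection, even if eigenvalues coalesce in the limit.

Mechanical models lead to constraints $M(\delta)\succeq0$ \cite{KSAM}. If $M$ is symmetric with polynomial entries, such a constraint holds exactly when all coefficients of $s\mapsto\det(sI+M(\delta))$ are nonnegative. It can thus be written with polynomial $c_i$, as allowed in Proposition~\ref{prop:wc}.

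\section{Illustration: why the line search is modified}\label{sec:ex}

\subsection{Failure of the usual line searches}

Take $n=3$, the single constraint $c(\delta)=\delta_1\le0$, and
\[
A(\delta)=\begin{bmatrix}\delta_1+\delta_3&\delta_1+\delta_2\\ \delta_1-\delta_2&\delta_1+\delta_3\end{bmatrix},
\qquad f(\delta)=-\alpha(A(\delta))=-\delta_1-\delta_3-\sqrt{(\delta_1^2-\delta_2^2)_+}\,.
\]
Adding the bounds $|\delta_l|\le100$ would change nothing below.

\begin{prop}[Convergence to a non-KKT point]\label{prop:fail}
For this problem and $r=3/2$, there is an SQP sequence that satisfies (H) and (M), has simple eigenvalues at every iterate, and converges to $0$. The linearized constraint is strictly feasible at $0$, but $0$ is not a KKT point. The steps satisfy Han's rule \eqref{eq:han} with $\lambda_{\max}=1$ and a geometric sequence $(\epsilon_k)$. They are also the steps produced by backtracking with test \eqref{eq:A} alone, for any Armijo constants in $(0,1]$, even if these vary with the iteration and the trial step.
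\end{prop}

\begin{proof}
Put $\tau_k=4^{-k-3}$, $s_k=(-1)^k$ and
\[
x_k=\tau_k(13,\,12s_k,\,0),\qquad p_k=(-39,\,-60s_k,\,0),\qquad\lambda_k=\tau_k/4 .
\]
Then $x_{k+1}=x_k+\lambda_kp_k$. The eigenvalues of $A(x_k)$ are $18\tau_k$ and $8\tau_k$. We have $g_k=\nabla f(x_k)=(-18/5,\,12s_k/5,\,-1)$ and $g_k^Tp_k=-18/5$. The matrix
\[
H_k=I-\frac{p_kp_k^T}{\|p_k\|^2}+\frac5{18}\,g_kg_k^T
\]
is positive definite, takes only two values, and satisfies $H_kp_k=-g_k$. Since $13\tau_k-39<0$, the vector $p_k$ solves the quadratic problem with $u_k=0$. Thus (H) and (M) hold, and $\pi_k=18/5+39\tau_k/2<4$.

Along the search line, $\theta_r(x_k+t\tau_kp_k)=\tau_k\vartheta(t)$, where
\[
\vartheta(t)=\tfrac32(13-39t)_+-(13-39t)-\sqrt{\bigl((13-39t)^2-(12-60t)^2\bigr)_+}\,.
\]
This function satisfies
\[
\vartheta(0)=\tfrac32,\qquad\vartheta(\tfrac14)=\tfrac38,\qquad
\vartheta\ge-\tfrac{13}2\ \text{ on }[0,\tfrac13],\qquad\vartheta(t)=39t-13\ \text{ for }t\ge\tfrac13 .
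\]
Hence \eqref{eq:han} holds with $\epsilon_k=7\tau_k$. Every dyadic step longer than $\lambda_k$ has $t\ge1/2$ and increases $\theta_r$. The step $\lambda_k$ decreases $\theta_r$ by $\frac98\tau_k=\frac92\lambda_k>\lambda_k\pi_k$, so backtracking accepts it.

Finally, $f$ is affine in $\delta_3$ with slope $-1$. Every limiting supergradient therefore has third component $-1$, whereas $\nabla c=(1,0,0)$. So \eqref{eq:kkt} has no solution at $0$.
\end{proof}

Along this sequence $f$ increases, although its linearization predicts a decrease. The fall in the penalty term hides this error from the merit function, while \eqref{eq:B} detects it.

\begin{rem}
The eigenvalue of $A(0)=0$ is semisimple, yet $f$ is not Lipschitz near $0$. Semisimplicity alone thus does not give the local Lipschitz property stated in \cite[Proposition 5.a)]{KSAM}. That property is not used here.
\end{rem}

\subsection{Role of the tolerances}

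\begin{prop}[Sharpness of the safeguard]\label{prop:sharp}
Take $n=1$, no constraint, $H_k=1$ and $j_*=0$. In each of the following situations there are a differentiable, locally Lipschitz $f$ and a run converging to the nonstationary point $0$.

\noindent a) The tolerances $\kappa_j$ are replaced by the constant $\kappa$, and $f$ is capped everywhere.

\noindent b) Algorithm~1 is unchanged, $f$ is smooth away from $0$, and \eqref{eq:cap} holds at $0$ with $O$ in place of $o$.
\end{prop}

\begin{proof}
Let $x_k=\frac43\,4^{-k}$ and $\beta_k=x_k^2/8$. Choose a smooth $\chi$ supported in $(-1,1)$, with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi'|\le1$. Set $f(x)=(1-\kappa)x+\omega(x)$, where $\omega(0)=0$ and
\[
\omega(x)=\kappa\sum_k\beta_k\,\chi\Bigl(\frac{x-x_k}{\beta_k}\Bigr)\qquad\text{for }x>0 .
\]
The summands have disjoint supports, and $|\omega(x)|\le x^2$ and $|\omega'(x)|\le\kappa$ for $x>0$. For $x<0$, let $\omega(x)=x^2$ in case a), and $\omega(x)=6\kappa|x|/\ln(\mathrm e+1/|x|)$ in case b). Then $f$ has the stated regularity and $f'\ge1-2\kappa>0$ near $0$, so $0\notin\partial^+f(0)$.

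At $x_k$ we have $\omega(x_k)=0$, $g_k=1$ and $p_k=-1$. Test \eqref{eq:B} reads $\omega(x_k-2^{-j})\le(\kappa_j-\kappa)2^{-j}$. For $j<2k$, the trial point $y$ lies in $[-2^{-j},-2^{-j}/3]$. In case a), it is rejected because $\omega(y)>0$. In case b), it is rejected because $\ln(\mathrm e+3\cdot2^j)<2(j+1)$ gives $\omega(y)>\kappa2^{-j}/(j+1)$. For $j=2k$ the trial point is $x_{k+1}$, and both tests hold. The run is therefore $(x_k)$.
\end{proof}

\section{Conclusion}

With one additional line-search test, the convergence theorem of \cite{KSAM} extends from upper-$C^1$ objectives to continuous objectives that have a smooth majorant at each point, and its strict feasibility hypothesis is no longer needed. This covers the worst-case spectral abscissa at eigenvalues of any multiplicity. For semialgebraic data, under the same bounds on the Hessian approximations, a sequence with an accumulation point converges. Given a feasible start and a compact level set, a penalty update makes the multiplier bound unnecessary for all but finitely many constraint levels.

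As in \cite{KSAM}, the KKT conditions hold for some generalized gradient, so the limit need not be a local optimum. In the capped case, the KKT residual is shown to vanish only along a subsequence. The analysis assumes exact arithmetic and gives no rate of convergence.

\appendix
\section{Mathematical proofs}

\noindent\textbf{Proposition~\ref{prop:penalty}.b): Genericity of (Q)}

\begin{proof}
The statement adapts a theorem of \cite{BHP} on the Mangasarian--Fromovitz condition. The first step below is the projection formula of \cite[Proposition 4]{BDLS}.

By definable stratification (\cite{vdDM}, \cite[Lemma 8]{BDLS}), $\Omega$ has a finite partition into definable $C^1$ manifolds $M$ such that each $f|_M$ is $C^1$ and the graphs of these restrictions satisfy Whitney's condition (a). That is, if points of one graph converge to a point of another, then every limit of their tangent spaces contains the tangent space at the limit point.

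If $g\in\hat\partial^+f(y)$, then $(g,-1)$ is orthogonal to the tangent space at $(y,f(y))$ of the graph containing that point. Let $x\in M$ and $w=\lim t_lg_l\in\partial^+_\infty f(x)$, with $g_l\in\hat\partial^+f(y_l)$. Pass to a subsequence on which the $y_l$ lie in one manifold and the tangent spaces converge. By continuity of $f$ and condition (a), $(w,0)=\lim t_l(g_l,-1)$ is orthogonal to the tangent space of the graph of $f|_M$ at $(x,f(x))$. Hence $w\perp T_xM$.

Put $\gamma=\max_ic_i$. Refine the partition into finitely many definable $C^1$ cells $N$, on each of which all the $c_i$ are $C^1$ and the index set $I_N=\{i:c_i=\gamma\}$ is constant. Suppose that (Q) fails for the constraints $c_i-t$ at some $x\in N$, with data $J$ and $u\ne0$. Then $t=\gamma(x)$, the vector $u$ is supported in $I_N$, and $J^Tu\perp T_xN$ by the previous paragraph.

The $i$-th row of $J$ is a supergradient of $c_i$, so its projection on $T_xN$ is the gradient of $c_i|_N$. For $i\in I_N$, this is $\nabla(\gamma|_N)(x)$. It follows that
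\[
\Bigl(\sum_iu_i\Bigr)\nabla(\gamma|_N)(x)=0,
\]
so $t$ is a critical value of $\gamma|_N$. The critical set of $\gamma|_N$ is definable, hence a finite union of connected $C^1$ cells, and $\gamma$ is constant on each of them. Only finitely many values of $t$ can therefore occur.
\end{proof}

\end{document}
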